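# Spectral GNNs With Narrow-Band Layers Cannot Cross the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Community structure is often cited as a strength of spectral graph neural networks (GNNs) over message-passing neural networks (MPNNs). We study how far this strength extends in sparse stochastic block models with equal expected degrees and positive connection rates. We consider fixed, continuous networks that combine message passing, linear filters of local graph shift operators, and *band layers*. A band layer may output any signal of bounded mean square from a fixed frequency band that contains a sufficiently small fraction of the eigenvalues. It may be discontinuous, use unlimited computation, and even read the true communities. We prove that no such network recovers the communities below the Kesten–Stigum threshold, including where recovery is information-theoretically possible. This follows from a theorem about message passing. Below the threshold, for every ε > 0 there is δ > 0 such that δn bits of arbitrary advice cannot give a constant-depth MPNN overlap above ε. The constant δ does not depend on the depth, the width, or the weights. Above the threshold, no such δ exists for small ε.

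## 1 Introduction

MPNNs process a graph through its neighborhoods, and spectral GNNs process it through the eigenvectors of a graph shift operator (GSO). Vasileiou et al. (2026) show that the two families largely coincide when spectral filters are linear. They call for general nonlinear spectral layers and for rigorous classes of GSOs, and they name community structure as a place where the spectral view has distinct benefits. This raises a concrete question: *can such layers find communities that linear spectral methods miss?*

The sparse stochastic block model makes the question precise. Above the *Kesten–Stigum* (KS) threshold, suitable eigenvectors reveal the communities (Bordenave et al., 2018; Dong and McKenzie, 2026). Below it, efficient recovery is conjectured to be impossible (Decelle et al., 2011). Yet with enough communities, exhaustive search succeeds in part of that region (Banks et al., 2016; Abbe and Sandon, 2018).

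The absence of an outlying eigenvalue does not settle the question. A nonlinear network could use the magnitudes of eigenvectors, multiply eigenvectors of different operators, or search a large spectral subspace for a good starting point for message passing. The usual analysis of local algorithms does not apply either, because eigenvectors depend on the whole graph.

We treat these computations as *advice*. A signal in a narrow band can be decoded locally from a short string, although the decoding radius grows as the band narrows. We therefore need a bound on the value of advice that is uniform in the radius.

**Present work.** For block models with equal expected degrees and positive connection rates, we

1. prove that below the KS threshold, a small linear amount of arbitrary advice gives MPNNs only small overlap, uniformly over all constant depths (Section 3.1);
2. deduce the same for fixed continuous spectral GNNs with local GSOs and arbitrary normalized narrow-band layers (Section 3.2);
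3. observe that the threshold in the first result is exact (Section 3.3).

**Related work.** The closest results concern *random* side information. Janson and Mossel (2004) showed that, below the KS threshold, sufficiently weak independent observations of the leaves of a tree do not reveal its root. Kanade et al. (2016) studied local algorithms given a random subset of the labels. Those analyses use independence between branches, which arbitrary advice destroys.

Other evidence for the KS conjecture concerns low-degree polynomials (Hopkins and Steurer, 2017; Sohn and Wein, 2025) and semidefinite programs (Banks et al., 2021). These bounds do not address an unrestricted choice among exponentially many runs of a nonlinear algorithm. Backhausz and Szegedy (2019) and Dembo and McKenzie (2026) prove Gaussian limits for almost eigenvectors on regular graphs and on graphs of finite cone type. Our argument needs no description of the eigenvectors.

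We borrow several ideas. Resampling a graph while preserving neighborhood types appears in Bordenave and Caputo (2015). Deriving belief propagation from approximate conditional independence is in the spirit of Coja-Oghlan and Perkins (2019). Our encoding of band-limited signals is Maurey's empirical method (Pisier, 1981).

## 2 Background

**Basics.** Graphs have vertex set $[n]$, and $B_h(v)$ is the ball of radius $h$ around $v$. An event holds *w.h.p.* if its probability tends to one as $n\to\infty$. All other parameters are fixed unless stated otherwise.

**Block models.** Fix $d>0$, a positive probability vector $\pi$ on $[k]$, and a symmetric matrix $\Psi$ with
$$\Psi_{ab}>0,\qquad \sum_b\Psi_{ab}\pi_b=1\quad\text{for all }a,b\in[k].$$
These assumptions hold throughout. Draw labels $\sigma_v$ independently from $\pi$. Form $G$ by joining each pair $u,v$ independently with probability $d\Psi_{\sigma_u\sigma_v}/n$.

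The stochastic matrix $M_{ab}=\Psi_{ab}\pi_b$ is self-adjoint on $L^2(\pi)$. Let $\theta<1$ be its norm on mean-zero functions. The KS threshold is $d\theta^2=1$. The *overlap* of a score $f\in[-1,1]^n$ is
$$\operatorname{ov}(f)=\max_{a\in[k]}\Big|\frac1n\sum_v f_v\,\big(\mathbf 1\{\sigma_v=a\}-\pi_a\big)\Big|.$$
Weak recovery requires overlap bounded away from zero.

### 2.1 Message-passing neural networks with advice

Let $\Sigma$ be a finite alphabet, and let $w\in\Sigma^n$ be node features. Define the Weisfeiler–Leman colors
$$c_0(v)=\deg v,\qquad c_{r+1}(v)=\big(w_v,\ \{\!\{c_r(u):u\sim v\}\!\}\big).$$
Each color determines the earlier ones. The output at $v$ of any $r$-layer MPNN is a function of $c_{r+1}(v)$.

An *advice list* is a set $\mathcal W_n\subseteq\Sigma^n$ fixed before $(G,\sigma)$ is drawn. An adviser then sees $(G,\sigma)$ and selects any $w\in\mathcal W_n$. This conveys $\log_2|\mathcal W_n|$ bits. Independent random node features are included by conditioning on them.

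### 2.2 Spectral GNNs with band layers

**Definition 1 (Local GSO).** A *local GSO* of radius $R$ assigns to every graph a symmetric matrix $S$ such that:

- $S_{uv}=0$ for $v\notin B_R(u)$;
- otherwise, $S_{uv}$ depends only on the isomorphism type of $(B_R(u),u,v)$;
- the off-diagonal entries are bounded by a constant.

Examples are the adjacency matrix $A$, the combinatorial and normalized Laplacians, and the Bethe Hessian $I-tA+t^2(D-I)$. So is every symmetric aggregation GSO of Vasileiou et al. (2026) that is computed by a fixed MPNN and has bounded off-diagonal entries.

Let $\mathcal C$ be the continuous functions on $\mathbb R$ with the same finite limit at $\pm\infty$. A *band* is a pair $(S,\chi)$, with $S$ a local GSO, $\chi\in\mathcal C$, and $0\le\chi\le1$. A signal $y$ *lies in the band* if $\chi(S)y=y$. The band is *$\delta$-narrow* on $G$ if $\operatorname{tr}\chi(S)\le\delta n$.

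**Definition 2 (Network).** A *network* has fixed depth and width, i.i.d. (possibly constant) input features independent of $(G,\sigma)$, and node outputs in $[-1,1]$. Its layers are of three kinds:

1. *Message passing:* $X'_v=U\big(X_v,\sum_{u\sim v}\kappa(X_u)\big)$, with $U,\kappa$ continuous.
2. *Linear filter:* $X'=H(S)X$, with $S$ a local GSO and $H$ a matrix-valued frequency response with entries in $\mathcal C$.
3. *Band layer:* a fixed number of new channels are appended to $X$.

The network also specifies a constant $C_*$. Given a finite family of bands, a run is *$\delta$-admissible* if each appended channel lies in a $\delta$-narrow band of the family, and all appended channels and filter inputs have squared Frobenius norm at most $C_*n$.

There is no other restriction on how the appended channels are chosen.

## 3 Main results

### 3.1 R1: Advice Does Not Take Message Passing Below the Threshold

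**Theorem 3.** *Suppose $d\theta^2<1$. For every $\varepsilon>0$ there is $\delta=\delta(\pi,\Psi,d,\varepsilon)>0$ with the following property. Let $\Sigma$ be any finite alphabet, $r$ any fixed depth, and $\mathcal W_n$ any advice lists with $|\mathcal W_n|\le e^{\delta n}$. Then w.h.p., simultaneously for all $w\in\mathcal W_n$ and all functions $F$ from colors to $[-1,1]$,*
$$\operatorname{ov}\big((F(c_r(v)))_{v\in[n]}\big)\le\varepsilon.$$

In particular, the following strategy fails: enumerate $e^{o(n)}$ seeds, run a local algorithm on each, and select an output by any rule.

A direct union bound does not prove the theorem, because bounded-difference estimates deteriorate with $r$. Our proof has three steps.

- The empirical posteriors given the colors approximately follow belief propagation (BP), with an error per round that is uniform in $r$ (Appendix B).
- A sparse set of large BP messages cannot sustain itself, because small subgraphs have few cycles (Appendix C).
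- Small messages contract, because advice cannot change the local statistics of the true labels (Appendix D).

### 3.2 R2: Narrow-Band Spectral Layers Do Not Cross It Either

**Theorem 4.** *Suppose $d\theta^2<1$. For every network as in Definition 2 and every $\varepsilon>0$, there is $\delta>0$ such that, for every fixed finite family of bands, w.h.p. every $\delta$-admissible run has overlap at most $\varepsilon$.*

A band may contain linearly many eigenvectors. Examples are a sufficiently short window around any frequency that is not an atom of the limiting eigenvalue distribution, or all adjacency eigenvalues beyond a large constant.

On such bands, the theorem covers eigenvector positional encodings and all normalized eigenbasis-invariant layers, including the nonlinear filters of Lin et al. (2024). Different layers may use different GSOs. The proof is in Appendix E.

### 3.3 R3: The Threshold for Advice Is Exact

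**Proposition 5.** *If $d\theta^2>1$, there is $\varepsilon>0$ for which the conclusion of Theorem 3 fails for every $\delta>0$.*

This is the classical census argument (see Kanade et al., 2016), included for completeness.

*Proof.* Let $M\varphi=\vartheta\varphi$, where $|\vartheta|=\theta$ and $\varphi$ has mean zero and norm one. Use the labels of the first $\gamma n$ vertices as advice, with $\gamma\log k\le\delta$. Let $Z_v$ be the sum of $\varphi(\sigma_u)$ over the revealed vertices at distance $r$ from $v$, divided by $\gamma(d\vartheta)^r$. In the local limit,
$$\mathbb E[Z_v\mid\sigma_v]=\varphi(\sigma_v),\qquad \mathbb EZ_v^2\le \sum_{j\ge0}(d\theta^2)^{-j}+\gamma^{-1}(d\theta^2)^{-r}.$$
For large $r$, the second moment is bounded independently of $\gamma$. Clipping $Z$ at a large constant and rescaling therefore gives an overlap bounded below independently of $\gamma$. ∎

## 4 Limitations and roadmap

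Our results do not prove the KS conjecture for all efficient algorithms. The network in Theorem 4 is fixed and continuous, so it cannot read the signs of entries that tend to zero. The bands are also fixed, so combinations of $o(n)$ eigenvectors scattered across the whole spectrum are not covered.

Natural next steps are to (i) remove these restrictions; (ii) allow the depth to grow with $n$; (iii) allow zero entries in $\Psi$; and (iv) determine the least advice rate that permits recovery.

## A Extended background

From now on, $d\theta^2<1$. Fix $\theta_1\in(\theta,1)$ and $d_1>\max(d,1)$ with
$$\lambda:=d_1\theta_1^2<1.$$
In Appendices A–D, constants $C,c>0$ depend only on the model and these choices.

A directed edge $e=(v\to u)$ has *tail* $v$ and *head* $u$. Its *predecessors* are the edges $(z\to v)$ with $z\ne u$, and $e$ is their *successor*. We write $\hat{\mathbb E}$ and $\hat{\mathbb P}$ for averages and frequencies over a uniformly random directed edge of the realized graph. Neighbors are ordered uniformly at random when needed.

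### A.1 Random graph facts

We use three standard facts.

**(F1)** Empirical labeled neighborhoods converge in probability to those of a Poisson($d$) Galton–Watson tree. Given the tree, the labels form a stationary Markov chain with transition matrix $M$. There are $(1+o(1))dn$ directed edges.

**(F2)** The generation sizes of this tree satisfy
$$\mathbb P(\exists h\ge1:Z_h>Kd_1^{h-1})\le Ce^{-cK}$$
(Bordenave et al., 2018). Also $\mathbb E|B_h|^2\le C^{h+1}$, and each $|B_h|$ has all exponential moments. Suppose a local vertex property has limiting frequency $p$. By Cauchy–Schwarz, the fraction of vertices or edges within distance $h$ of a vertex with that property is at most $C^{h+1}\sqrt p+o(1)$.

**(F3)** If $\zeta\in(0,1)$ and $\beta^\zeta\le c$, then w.h.p. every set of $s\le\beta n$ vertices spans at most $(1+\zeta)s$ edges. Indeed, the union bound is at most $\sum_{1\le s\le\beta n}(C(s/n)^\zeta)^s=o(1)$.

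### A.2 Belief propagation

A *message* is a function $x\colon[k]\to[-1,\infty)$ with $\pi$-mean zero. Its $L^2(\pi)$ norm $|x|$ is at most $C$. For messages $x_1,\dots,x_m$, put $h_i=1+Mx_i$ and
$$\mathrm{BP}(x_1,\dots,x_m)=\frac{\prod_i h_i}{\sum_a\pi_a\prod_i h_i(a)}-1.$$
For a field $x$ of messages on the directed edges, $\mathrm{BP}(x)_e$ applies this map to the predecessors of $e$.

**Lemma 6.** *There are $C_0\ge1$, $\eta_0>0$, and $\alpha\in(0,1)$ such that, for every $m$ and with $s=\sum_i|x_i|$:*

- *(a) $\mathrm{BP}$ is $C_0$-Lipschitz in each argument, and $|\mathrm{BP}|\le\theta|x_1|+C_0\sum_{i\ge2}|x_i|$.*
- *(b) $|\mathrm{BP}|^2\le|\sum_iMx_i|^2+Cs^3$. In particular, $|\mathrm{BP}|\le\theta_1s$ if $s\le\eta_0$.*
- *(c) $|\mathrm{BP}|^\alpha\le\theta_1^\alpha\sum_i|x_i|^\alpha$.*

*Proof.* Each $h_i$ takes values in $[\min\Psi,\max\Psi]$, so $\log h_i$ is Lipschitz in $x_i$. The map BP is a softmax of $\sum_i\log h_i$, and $\mathrm{BP}(x_1,0,\dots,0)=Mx_1$. This gives (a).

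For $s\le1$, Taylor expansion gives $\mathrm{BP}=\sum_iMx_i+O(s^2)$. For $s>1$, use that messages are bounded. This gives (b).

For (c), let $|x_1|>0$ be the largest norm. Put $Y=\sum_{i\ge2}|x_i|/|x_1|$ and $\alpha=\theta_1/C_0$. By (a) and concavity,
$$|\mathrm{BP}|^\alpha\le\theta_1^\alpha|x_1|^\alpha(1+Y/\alpha)^\alpha\le\theta_1^\alpha|x_1|^\alpha(1+Y).$$
Finally, $Y\le\sum_{i\ge2}(|x_i|/|x_1|)^\alpha$. ∎

## B Advised colors follow belief propagation

Fix $\rho\ge2$, and mark each vertex $z$ by $(\sigma_z,w_z,c_r(z))$. We use the following data, with balls taken up to rooted isomorphism.

- The *type* of $e=(v\to u)$ is $t(e)=(c_r(v),c_r(u),\sigma_u)$. Put $R_t(a)=\hat{\mathbb P}(\sigma_v=a\mid t(e)=t)$.
- The *edge view* $\mathcal D(e)$ consists of $c_r(v)$ and the marked radius-$\rho$ ball of $u$ in $G-uv$.
- The *vertex view* $\mathcal V(v)$ is the marked ball $B_\rho(v)$ with $\sigma_v$ erased.

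Let $p_v$ be the probability vector with $p_v(a)\propto\pi_a\prod_{z\sim v}\Psi_{a\sigma_z}$.

**Lemma 7.** *For all $\rho$ and $\tau>0$ there is $\delta>0$, independent of $\Sigma$ and $r$, such that the following holds. If $|\mathcal W_n|\le e^{\delta n}$, then w.h.p., for every $w\in\mathcal W_n$:*

- *(i) the empirical law of the tail label given $\mathcal D(e)$ has average $\ell^1$ distance at most $\tau$ from $R_{t(e)}$;*
- *(ii) for a uniform vertex $v$, the empirical law of $\sigma_v$ given $\mathcal V(v)$ has average $\ell^1$ distance at most $\tau$ from $p_v$.*

*Proof.* It suffices to prove both bounds with $C\tau$. For a label $a$ and a set $\mathcal A$ of views, consider the empirical average of
$$\mathbf 1\{\text{view}\in\mathcal A\}\,\big(\mathbf 1\{\sigma_v=a\}-\text{predicted probability of }a\big).\tag{1}$$
We must bound all these averages by $C\tau$ in absolute value.

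By (F1), w.h.p. a fixed finite set of views covers all but a $\tau$ fraction of the vertices and edges, for all $w$ at once. So only boundedly many sets $\mathcal A$ matter. We bound the failure probability for one triple $(w,a,\mathcal A)$ by $O(e^{-c'n})$, on a high-probability event that does not involve $w$. The rate $c'$ will depend only on the model, $\rho$, and $\tau$. We can then take $\delta=c'/2$.

Choose $N=N(\rho,\tau)$ so that, w.h.p., all but a $\tau$ fraction of the vertices and edges have a radius-$\rho$ ball with at most $N$ vertices and $N$ edges.

**Part (i): sampling.** Select each edge with probability $\gamma=\tau/N$ and orient it uniformly. Call the resulting set $E'$. Modify (1) in three ways: average over $E'$, compute the frequencies $R_t$ within $E'$, and take the balls in $G-E'$ while keeping their marks from $G$.

For fixed $(G,\sigma,w)$, the first two changes cost $o(1)$ in probability, because only finitely many types are involved. The third affects only selected edges with another selected edge in their ball. Their expected fraction is at most $2\tau+o(1)$. Hence, if the original average exceeds a large multiple of $\tau$ in absolute value, then with probability at least $1/2$ the modified average exceeds $\tau$ in absolute value and $|E'|\ge\gamma dn/4$.

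**Part (i): resampling.** Condition on $\sigma$, and write $q_{uv}=d\Psi_{\sigma_u\sigma_v}/n$. Consider the multigraph in which each ordered pair receives a Poisson number of edges with mean $q_{uv}/(2(1-q_{uv}))$. It is simple with probability bounded below, and conditional on being simple it has the law of $G$. So we may work in this model. Given their number and $G-E'$, the edges of $E'$ are i.i.d.

Permute the tails among edges of $E'$ of the same type. This preserves the probability of the edge sequence, because those edges have the same head label. It also preserves, at every vertex, the multiset of the old colors $c_r$ of its neighbors. By induction on $s\le r$, all colors $c_s$ are therefore unchanged, and so are the types.

Thus, given the orbit under these permutations, the tails are permuted uniformly and independently within each type. The modified views and the frequencies within $E'$ are constant on the orbit. The modified sum is therefore a sum of independent centered statistics of sampling without replacement. By Hoeffding (1963), its absolute value exceeds $\tau|E'|$ with probability at most $2e^{-\tau^2|E'|/2}$.

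**Part (ii).** Greedily partition the vertices with $|B_\rho(v)|\le N$ into $N$ classes whose members are at distance greater than $\rho$. The partition depends only on $G$.

Fix a class and resample its labels one at a time, each from its conditional law given $G$ and all other current labels. Every intermediate pair $(G,\sigma)$ has the original law. So w.h.p. the label frequencies remain $\pi+o(1)$ throughout. On this event, the non-edges at $v$ contribute the factor $e^{-d+o(1)}$ for every value of $\sigma_v$. The resampling law is then $p_v+o(1)$.

The views of the class do not change during the resampling. Its contribution to the sum in (1) is thus, up to $o(n)$, a martingale with increments bounded by one. By Azuma's inequality, the martingale exceeds $\tau n/N$ in absolute value with probability at most $2e^{-\tau^2n/(2N^2)}$. Sum over the classes. ∎

For $e=(v\to u)$, define the *empirical message* $x^r_e=g^r_e-1$ by
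$$g_e^r(b)\propto\frac{\hat{\mathbb P}\big(\sigma_v=b\mid\sigma_u=1,\,c_r(v),\,c_r(u)\big)}{M_{1b}},\qquad\sum_b\pi_bg_e^r(b)=1.$$
Set $g_e^r=1$ if the conditioning event is empty.

Fix an integer $L$. Let $W_e$ be a function of the unmarked tree of non-backtracking continuations of $e$ of length at most $L$. Write $e_i=(u_i\to v)$, $i\in[m]$, for the predecessors of $e$. Let $\nu_e$ be the empirical law of $(\sigma_u,\sigma_v,\sigma_{u_1},\dots,\sigma_{u_m})$ given
$$\Omega_e=\big(c_{r+1}(u),\,c_{r+1}(v),\,(c_r(u_i))_{i\le m},\,W_e\big).$$

We apply Lemma 7 with $\rho=L+3$. In the next lemma and in Appendix D, $o(1)$ denotes a quantity that vanishes when $n\to\infty$ and then $\tau\to0$. **The bound in the second limit is uniform in $r$, $\Sigma$, and $w$.**

**Lemma 8.** *Outside an $o(1)$ fraction of edges, there is a positive function $\ell_e$ such that*
$$\nu_e(a,b,b_1,\dots,b_m)=(1+o(1))\,\ell_e(a)\,M_{ab}\prod_{i=1}^mM_{bb_i}\,g^r_{e_i}(b_i).\tag{2}$$
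*Moreover, $\hat{\mathbb E}|x^0|=o(1)$ and $\hat{\mathbb E}|x^{r+1}-\mathrm{BP}(x^r)|=o(1)$.*

*Proof.* The data $\Omega_e$ determine the degrees of $u,v,u_1,\dots,u_m$. Restrict to degrees at most $\Delta$, and let $\Delta\to\infty$ at the end. Short cycles affect a vanishing fraction of edges.

For each of these $m+2$ vertices, $\Omega_e$ and the other $m+1$ labels can be read from its vertex view, together with a choice of edge and ordering inside that view. For $u_i$, they can also be read from $\mathcal D(e_i)$. Re-rooting introduces a weight that is bounded in terms of $\Delta$ and determined by the view. Lemma 7 and Markov's inequality now give the following. For all but an $o(1)$ fraction of edges, $\nu_e$ changes by $o(1)$ in $\ell^1$ under each of these operations:

1. resampling $b$ with probability proportional to $M_{ab}\prod_iM_{bb_i}$;
2. resampling $b_i$ from $R_{(c_r(u_i),c_r(v),b)}$;
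3. resampling any one coordinate from a suitable mixture of the vectors $p_z$.

The mixtures in (3) have entries at least some $c_\Delta>0$. Start from a most likely configuration and change its coordinates one at a time. This shows that every configuration has probability at least some $c'_\Delta>0$. Hence (1) and (2) give the conditional laws of $\nu_e$ up to factors $1+o(1)$.

Consider the ratio $\nu_e/(M_{ab}\prod_iM_{bb_i})$. By the first operation, it does not depend on $b$, up to such a factor. We may therefore set $b=1$. By the second operation, it is then proportional to $g^r_{e_i}(b_i)$ in each $b_i$. This proves formula (2).

Put $\Gamma=1+\mathrm{BP}(x^r)_e$, which is determined by $c_{r+1}(v)$ and $c_r(u)$. Summing out the $b_i$ gives
$$\nu_e(b\mid a)=\frac{M_{ab}\Gamma(b)}{(M\Gamma)(a)}+o(1).\tag{3}$$
Averaging preserves (3) on all but an $o(1)$ fraction of edges when we condition only on $c_{r+1}(u)$ and $c_{r+1}(v)$. Taking $a=1$ gives the recursion. The claim about $x^0$ follows from (F1). ∎

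## C Large messages die out

Let $K$ be large. Put
$$\iota=e^{-\sqrt K},\qquad j=\lceil C_1\log K\rceil,\qquad \mu=K^{10}d_1^{2j},\qquad L=\lceil C_2\log K\rceil,$$
where first $C_1$ and then $C_2$ are sufficiently large constants.

Call $v$ *good* if $B_{L+2}(v)$ is a tree with at most $Kd_1^{h-1}$ vertices at each distance $h\in[L+1]$. A good vertex has degree at most $K$. By (F2), w.h.p. at most an $e^{-cK}$ fraction of edges lie within distance $L+2$ of a vertex that is not good.

**Lemma 9.** *Let $t\le L$. Suppose that all vertices in the depth-$t$ predecessor tree of $e$ are good, and that $\sum_f|x_f|^2\le\mu$, where $f$ ranges over the edges at depth $t$. Then*
$$|\mathrm{BP}^t(x)_e|\le\big(K\mu(t+1)\big)^C\lambda^{t/2}.$$

*Proof.* Give an edge at depth $t-h$ height $h$ and value $\mathrm{BP}^h(x)$. For an edge $f$ of height $h$, let $y_f$ be $\theta_1^h$ times the sum of $|x|$ over the height-zero edges in its subtree. By Cauchy–Schwarz,
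$$\sum_{f\text{ of height }h}y_f^2\le K\mu\lambda^h.\tag{4}$$

Call $f$ *hot* if $y_f>\theta_1\eta_0$. By (4), there are at most $CK\mu$ hot edges. Let $P$ consist of $e$ and the paths from hot edges to $e$. An edge $f\notin P$ has no hot edge in its subtree. By Lemma 6(b) and induction, its value has norm at most $y_f$.

Apply Lemma 6(c) repeatedly along $P$, stopping at height zero or on leaving $P$. There are at most $CK^2\mu(t+1)$ stopping edges. Since $\theta_1\le\sqrt\lambda$, one of height $h$ contributes at most
$$(\theta_1^{t-h}y_f)^\alpha\le(K\mu\lambda^t)^{\alpha/2}$$
to the bound on $|\mathrm{BP}^t(x)_e|^\alpha$. Summing proves the claim. ∎

We choose $C_2$ so that this bound is at most $K^{-8}$ for $L-j\le t\le L$, and so that $K\lambda^L\le1$.

**Lemma 10.** *For large $K$, w.h.p. every message field with $\hat{\mathbb E}|x|^2\le\iota$ satisfies*
$$\hat{\mathbb P}\big(|\mathrm{BP}^L(x)|>K^{-6}\big)\le K^{-6}\iota.$$

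*Proof.* Let $E_*$ be the set of edges $e$ with $|\mathrm{BP}^L(x)_e|>K^{-6}$ and only good vertices within distance $L+2$. Let $V_*$ be a set of tails of these edges, at pairwise distances greater than $2j$. Choose it maximal subject to $|V_*|\le\sqrt\iota\,n$. Let $H$ be the subgraph induced by the vertices within distance $L$ of $V_*$.

**Orienting $H$.** Consider the components of $H$ with more edges than vertices, if there are any. Suppose they contain $s$ points of $V_*$. Take a breadth-first spanning forest rooted at these points, and let $z$ be the number of remaining edges in these components.

Choose $z'=\min(z,2s)$ of the remaining edges. Together with the roots and the forest paths from their endpoints, they form a subgraph with at most $5Ls$ vertices. Its number of edges exceeds its number of vertices by $z'-s$. Fact (F3) applies with $\zeta=L^{-3}$ and $\beta=5L\sqrt\iota$, and gives $z'-s\le5s/L^2$. In particular, $z'=z$.

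We can therefore delete $z-s\le5|V_*|/L^2$ edges, called *defects*, so that every component of $H$ has at most one cycle. Orient the other edges with out-degree at most one. Call a directed edge *inward* if it agrees with this orientation.

**Flagging vertices.** Flag the endpoints of the defects and the next $L$ vertices reached from them along the orientation. Also flag the tail of an inward edge $e$ if, for some $t\le L$, the edges that reach $e$ in exactly $t$ inward steps have $\sum_f|x_f|^2>\mu$. For each $t$, these edge sets are disjoint for different $e$. So the number of flagged vertices is at most
$$\frac{10(L+1)}{L^2}|V_*|+\frac{L+1}{\mu}\sum_f|x_f|^2.\tag{5}$$

**Every $v\in V_*$ has a flagged vertex within distance $j$.** Suppose not, and take $e\in E_*$ with tail $v$. No defect meets $v$, so all predecessors of $e$ are inward, with at most one exception. Follow the exceptional predecessor and repeat, for at most $j$ steps.

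Consider an inward predecessor $f$ met at depth $i\le j$. Its predecessor tree of depth $L-i$ lies in $H$. The tail of $f$ is unflagged, so this tree has no defects. Its edges are therefore all inward, and its mass at depth $L-i$ is at most $\mu$. Lemma 9 gives $|\mathrm{BP}^{L-i}(x)_f|\le K^{-8}$.

Apply Lemma 6(a) along the exceptional edges, using a zero first argument when there is none. By the choice of $C_1$,
$$|\mathrm{BP}^L(x)_e|\le C\theta_1^j+C_0jK\cdot K^{-8}\le K^{-6}.$$
This contradicts $e\in E_*$.

**Counting.** The balls $B_j(v)$, $v\in V_*$, are disjoint. Hence $|V_*|$ is at most (5), which gives
$$|V_*|\le\frac{2(L+1)}{\mu}\sum_f|x_f|^2.$$
This is far below $\sqrt\iota\,n$. By maximality, every tail of an edge in $E_*$ is within distance $2j$ of $V_*$. Thus
$$|E_*|\le CK^2d_1^{2j}|V_*|\le CLK^{-8}\sum_f|x_f|^2.$$
Adding the $e^{-cK}$ fraction of excluded edges completes the proof. ∎

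## D Contraction and proof of Theorem 3

Let $n_h(e)$ count the non-backtracking continuations of $e$ of length $h$. Define
$$W_e=\min\Big(K^2,\ \sum_{h=0}^L\theta_1^{2h}n_h(e)\Big),\qquad N_r=\hat{\mathbb E}\big[W_e|x_e^r|^2\big].$$
Note that $W_e\ge1$. If the head of $f$ is good, the truncation in $W_f$ is inactive, and
$$\theta_1^2\sum_{e\text{ successor of }f}W_e\le W_f-1+K\lambda^{L+1}\le W_f.\tag{6}$$

**Lemma 11.** *For large $K$,*
$$N_{r+1}\le(\theta/\theta_1)^2N_r+CK^5\,\hat{\mathbb E}|x^r|^3+e^{-cK}+o(1).$$

*Proof.* For $e=(v\to u)$, abbreviate $x_i=x^r_{e_i}$, $s=\sum_i|x_i|$, and $W'_e=W_e\mathbf 1\{\deg v\le K\}$. Lemmas 6(b) and 8 give
$$N_{r+1}\le\hat{\mathbb E}\Big[W'_e\Big(\theta^2\sum_i|x_i|^2+\sum_{i\ne l}\langle Mx_i,Mx_l\rangle+Cs^3\Big)\Big]+e^{-cK}+o(1).$$
By (6), the first term contributes at most $(\theta/\theta_1)^2N_r+e^{-cK}$. The cubic term contributes at most $CK^5\hat{\mathbb E}|x^r|^3$. This uses $W'_e\le K^2$ and $s^3\le K^2\sum_i|x_i|^3$, and that each edge has at most $K$ successors with $W'_e\ne0$.

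It remains to bound the cross terms. Let $(\varphi_p)$ be an orthonormal eigenbasis of $M$ on mean-zero functions, with eigenvalues $\vartheta_p$. Define
$$\Theta_e=\sum_{i\ne l}\sum_p\vartheta_p^2\,\frac{\varphi_p(\sigma_{u_i})}{\Psi_{\sigma_v\sigma_{u_i}}}\,\frac{\varphi_p(\sigma_{u_l})}{\Psi_{\sigma_v\sigma_{u_l}}}.$$
We compute $\hat{\mathbb E}[W'_e\Theta_e]$ in two ways.

First, it is a bounded local statistic of $(G,\sigma)$ that does not involve the advice. In the local limit, the labels $\sigma_{u_i}$ are independent given the tree and $\sigma_v=b$, and
$$\sum_aM_{ba}\frac{\varphi_p(a)}{\Psi_{ba}}=\sum_a\pi_a\varphi_p(a)=0.$$
So $\hat{\mathbb E}[W'_e\Theta_e]=o(1)$.

Second, condition on $\Omega_e$ and $\sigma_v=b$, and use (2). Up to $o(1)$, the labels $\sigma_{u_i}$ are independent with laws $M_{ba}g^r_{e_i}(a)/h_i(b)$, where $h_i=1+Mx_i$. Therefore
$$\hat{\mathbb E}\Big[W'_e\sum_{i\ne l}\frac{\langle Mx_i,Mx_l\rangle}{h_i(\sigma_v)h_l(\sigma_v)}\Big]=o(1).$$
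Since $h_i\ge\min\Psi$, we have $1/(h_ih_l)=1+O(|x_i|+|x_l|)$. Removing the denominators changes the inner sum by $O(s^3)$. So the cross terms satisfy the same bound as the cubic term, up to $o(1)$. ∎

*Proof of Theorem 3.* Choose $K$ large in terms of $\varepsilon$, then $\tau$ small in terms of $K$, and then $\delta$ from Lemma 7. None of these choices depends on the depth or the alphabet. For a fixed target depth, all preceding lemmas hold w.h.p. at the finitely many levels needed.

We show by induction that $N_r\le\iota$. By Lemmas 6(a) and 8 and tightness of the degrees, $N_r=o(1)$ for $r\le L$. For the same reasons,
$$\hat{\mathbb E}\big|x^r-\mathrm{BP}^L(x^{r-L})\big|=o(1)\qquad(r\ge L).$$
Suppose $r\ge L$ and $N_s\le\iota$ for all $s\le r$. Lemma 10, applied to $x^{r-L}$, yields
$$\hat{\mathbb E}|x^r|^3\le2K^{-6}N_r+C\,\hat{\mathbb P}\big(|x^r|>2K^{-6}\big)\le CK^{-6}\iota+o(1).$$
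Lemma 11 then gives
$$N_{r+1}\le\big((\theta/\theta_1)^2+C/K\big)\iota+e^{-cK}+o(1)\le\iota.$$

We now pass from messages to labels. For $e=(v\to u)$, let $\pi(1+y_e)$ be the empirical law of $\sigma_v$ given $c_{r+1}(u)$ and $c_{r+1}(v)$. Let $\bar e$ be the reversed edge. By (3) and reversibility,
$$\hat{\mathbb E}|y_e-My_{\bar e}|\le C\sqrt\iota+o(1).$$
Since $\theta<1$, it follows that $\hat{\mathbb E}|y_e|\le C\sqrt\iota+o(1)$.

The color of a vertex determines its degree, so sampling through an edge does not change the law of its label given its color. Thus, on non-isolated vertices, the empirical law of $\sigma_v$ given $c_{r+1}(v)$ has average $\ell^1$ distance at most $C\sqrt\iota+o(1)$ from $\pi$. For isolated vertices, use Lemma 7(ii). This average distance bounds the overlap of every function of the colors, and it is below $\varepsilon$ by our choices. ∎

## E Spectral layers are message passing with advice

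For node features, put
$$\operatorname{dist}(X,X')=\frac1n\sum_v\min(1,\|X_v-X'_v\|).$$
A family of feature matrices is *tight* if the fraction of rows with norm above $T$ tends to zero uniformly as $T\to\infty$. A *continuous local map* computes row $v$ from a ball of fixed radius, equivariantly and continuously in the features.

By (F1), w.h.p. such a map preserves tightness and is uniformly continuous for $\operatorname{dist}$ at the members of any tight family. Indeed, outside an arbitrarily small fraction of vertices, the ball has one of finitely many shapes and its features lie in a compact set.

**Lemma 12.** *Let $S$ be a local GSO, $h\in\mathcal C$, and $B,\eta>0$. There is a local linear map $Q$ such that w.h.p. $\operatorname{dist}(h(S)y,Qy)\le\eta$ for all $y$ with $\|y\|_2^2\le Bn$.*

*Proof.* Let $R$ be the radius of $S$. Call $v$ *crowded* if $|B_R(v)|>N$. Obtain $S_N$ by zeroing the rows and columns of crowded vertices. Let $a_v$ be the distance from $v$ to the crowded vertices, and let $\phi$ be the diagonal matrix with
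$$\phi_v=\min\Big(1,\frac{(a_v-R)_+}{tN}\Big).$$

Then $\phi S=\phi S_N$. Each row and column of $\phi S_N-S_N\phi$ has at most $N$ nonzero entries, each of size $O(1/(tN))$. So $\|\phi S-S_N\phi\|=O(1/t)$, uniformly in $N$. The resolvent identity gives
$$\|\phi(S\pm i)^{-1}-(S_N\pm i)^{-1}\phi\|=O(1/t).$$
Polynomials in $(x\pm i)^{-1}$ approximate $h$ uniformly. Hence $\|\phi h(S)-h(S_N)\phi\|\to0$ as $t\to\infty$, uniformly in $N$. Fix a large $t$.

By (F2), the limiting frequency of crowded vertices decays faster than any exponential in $N$. So the fraction of vertices with $\phi_v<1$ is arbitrarily small for large $N$. Fix such an $N$. Now $\|S_N\|$ is bounded independently of the graph, so some polynomial $p(S_N)$ approximates $h(S_N)$ in operator norm. Take $Q=p(S_N)\phi$. ∎

*Proof of Theorem 4.*

**Replacing the filters.** Regard the random features $\xi$ and the matrix $Y$ of all appended channels as inputs. In admissible runs, all intermediate features are tight. Replace the filter layers using Lemma 12, starting with the last and using finer precision for earlier ones. After clipping, this gives a continuous local map $\Phi$ with values in $[-1,1]$. W.h.p., in every admissible run, $\Phi(G,\xi,Y)$ is within distance $\varepsilon/10$ of the output.

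Choose $\eta>0$ so that changing each input channel by distance at most $\eta$ changes $\Phi$ by at most $\varepsilon/10$. Neither $\Phi$ nor $\eta$ depends on $\delta$ or on the bands.

**Encoding a channel.** Suppose $\chi(S)y=y$, $\operatorname{tr}\chi(S)\le\delta n$, and $\|y\|_2^2\le C_*n$. Put $\Lambda=\delta^{-1/4}$. Round each $y_v/\Lambda$ independently and without bias to an adjacent integer $z_v$. Then
$$\mathbb E\|\chi(S)\Lambda z-y\|_2^2\le\Lambda^2\operatorname{tr}\chi(S)^2\le\sqrt\delta\,n,\qquad\mathbb E\|z\|_1\le\sqrt{C_*}\,\delta^{1/4}n.$$
Some $z$ satisfies both bounds up to a factor of three. It belongs to
$$\mathcal Z_n=\big\{z\in\mathbb Z^n:\|z\|_1\le3\sqrt{C_*}\,\delta^{1/4}n\big\}.$$
This set does not depend on $G$, and it has size $\exp\big(O(\delta^{1/4}\log(1/\delta))\,n\big)$.

Let $p$ be the number of appended channels. Choose $\delta$ so that $(3\sqrt\delta)^{1/2}\le\eta/3$ and $|\mathcal Z_n|^p$ meets the bound of Theorem 3 for overlap $\varepsilon/2$.

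**Decoding locally.** Now fix the finite family of bands. Since $\|\Lambda z\|_2^2\le2(C_*+\Lambda^2)n$, Lemma 12 replaces each $\chi(S)\Lambda z$ by a local function of $z$, with error at most $\eta/3$. Clip the entries of $z$ at a large constant. By the $\ell^1$ bound, this changes an arbitrarily small fraction of them and costs at most another $\eta/3$. Quantize $\xi$ to a finite alphabet with error at most $\eta$.

Conditional on $\xi$, the resulting strings $w$ form an advice list over a finite alphabet, of size at most $|\mathcal Z_n|^p$. Every admissible output is within distance $\varepsilon/5$ of a fixed-radius function of $(G,w)$. Except at the $o(n)$ vertices near short cycles, this is a function of $c_r(v)$ for some fixed $r$. The function may depend on which bands the run uses, which Theorem 3 allows.

The radius $r$ depends on the bands, but the advice bound does not. Hence the overlap is at most $\varepsilon/2+2\varepsilon/5+o(1)<\varepsilon$. ∎
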